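# Correcting estimators of multivariate distribution functions on a grid: logarithmic loss in the plane, polynomial loss in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone rearrangement makes any estimator of an increasing function increasing, and it is a contraction in every $L^p$-norm. We ask whether an estimator of a $d$-variate distribution function, given on a grid of $N^d$ points, can be turned into a genuine distribution function with comparable guarantees. For $d=2$ we construct such a correction by sorting and inversion. It keeps proper margins and is Lipschitz in the supremum norm with constant $O(\log N)$. It increases the $L^p$-error (margins included) by a factor $O(\log N)$, simultaneously for all $p$. In neither bound can any correction achieve a smaller order than $\log N/\log\log N$. For $d\ge3$ every correction loses a power of $N$ in the worst case: its Lipschitz constant is at least of order $N^{1/80}$, and it inflates either the $L^2$-error or the uniform error by a factor of order at least $N^{1/4}$.

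MSC 2020: 62G05, 62H12, 46B80

KEYWORDS: copula, distribution function, Lipschitz retraction, monotone rearrangement, uniform convergence

## 1 Introduction

A monotone function can be estimated by first ignoring the constraint and then repairing the result. Dette, Neumeyer and Pilz (2006) based the repair on monotone rearrangement. Neumeyer (2007) showed that nothing needs to be known about the first step: for every estimator $\hat g$ of an increasing function $g$, the rearranged version satisfies
$$\|\hat g_I-g\|_\infty\le c\,\|\hat g-g\|_\infty. \tag{1.1}$$
Rearrangement is in fact a contraction in all $L^p$-norms at once (Lorentz, 1953; Chernozhukov, Fernández-Val and Galichon, 2009), and so is isotonic regression (Yang and Barber, 2019). Limit distributions are given by Anevski and Fougères (2019) and Dette, Kroll and Volgushev (2026). For functions increasing in each of several arguments see Dette and Scheder (2006), Chernozhukov et al. (2009) and Westling, van der Laan and Carone (2020). Further shape constraints are treated by Chen et al. (2021).

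These results do not cover multivariate distribution functions. Here monotonicity in each argument is not enough, because every box must receive nonnegative mass. Many estimators violate this requirement, among them deconvolution estimators, estimators based on higher order kernels or wavelets, and empirical distribution functions perturbed to protect privacy. A classical example is the bivariate Kaplan–Meier estimator of Dabrowska (1988), see Pruitt (1991). The closest work known to us concerns least squares under this type of constraint (Hütter, Mao, Rigollet and Robeva, 2020; Fang, Guntuboyina and Sen, 2021), and it controls the squared error.

If only one norm matters, a nearest distribution function in that norm satisfies the analogue of (1.1) with $c=2$. Rearrangement offers two further guarantees. One and the same modification *inherits* the error bounds of the original estimator in all $L^p$-norms. It is also *stable*, that is, Lipschitz in the supremum norm, so that uniform approximations of the original estimator carry over. We show that the price of these guarantees for distribution functions changes twice with the dimension. On a grid with $N$ points per axis, the best possible constants have the following orders, where $L^p$-errors include those of the margins.

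| | stability | inheritance in both $L^2$ and $L^\infty$ |
|---|---|---|
| $d=1$ (known) | $1$ | $1$ |
| $d=2$ | between $\frac{\log N}{\log\log N}$ and $\log N$ | between $\frac{\log N}{\log\log N}$ and $\log N$ |
| $d\ge3$ | at least $N^{1/80}$ | at least $N^{1/4}$ |

The upper bounds are attained by one explicit method that involves no optimization. The lower bounds hold for all methods, in the worst case over estimators and distributions.

The method is described in Section 2. Section 3 contains the results and some applications, and Section 4 the proofs.

## 2 A correction of bivariate estimators

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. The set $[N]^d$ represents any product grid, with $N$ in the role of $+\infty$. Let $\mathcal H=\mathcal H_N^d$ be the space of real functions on $[N]^d$, extended by zero to points with a zero coordinate. Put $Q_z(x)=1\{x\ge z\}$, with the coordinatewise order. Every $H\in\mathcal H$ can be written as $H=\sum_z\partial H(z)Q_z$ for a unique signed measure $\partial H$. For a box $C$, that is, a product of intervals, inclusion and exclusion gives
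$$|\partial H(C)|\le2^d\|H\|_\infty. \tag{2.1}$$
Let $\mathcal F\subset\mathcal H$ consist of the functions for which $\partial H$ is a probability measure. A *correction* is a map $R:\mathcal H\to\mathcal F$ with $RF=F$ for all $F\in\mathcal F$.

Let $\pi$ be the average of the uniform distribution on $[N]$ and the unit mass at $N$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi^{\otimes d})$. Thus $\|H-F\|_p^p$ averages the $p$-th power errors of the joint function and of all its margins, as in Hickernell (1998). The two guarantees are
$$\|RH-R\bar H\|_\infty\le L\|H-\bar H\|_\infty\quad\text{for all }H,\bar H\in\mathcal H, \tag{S}$$
$$\|RH-F\|_p\le L\|H-F\|_p\quad\text{for all }H\in\mathcal H,\ F\in\mathcal F. \tag{I$_p$}$$
Both force $L\ge1$, and (S) implies (I$_\infty$).

We start from the univariate rearrangement. For $h:[N]\to\mathbb R$ and $m\ge0$, sort $h(1),\dots,h(N-1)$ increasingly, truncate these values to $[0,m]$, and append the value $m$. Call the resulting function $\Psi_mh$. Since sorting is a contraction in every $\ell^p$-norm,
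$$\begin{aligned}\|\Psi_mh-\Psi_{\bar m}\bar h\|_\infty&\le\max\{\|h-\bar h\|_\infty,\,|m-\bar m|\},\\ \|\Psi_mh-\Psi_{\bar m}\bar h\|_p&\le\|h-\bar h\|_p+|m-\bar m|.\end{aligned} \tag{2.2}$$
For $d=1$ the correction $\Psi_1$ therefore satisfies (S) and all (I$_p$) with $L=1$.

Now let $d=2$ and $H\in\mathcal H$. Let $H_1=\Psi_1H(\cdot,N)$ be the corrected first margin. For an interval $I=(a,b]\subset(0,N]$ define
$$m_I=H_1(b)-H_1(a),\qquad h_I=\Psi_{m_I}\big(H(b,\cdot)-H(a,\cdot)\big).$$
Then $h_I(t)$ estimates the mass of $I\times(0,t]$ and is nondecreasing in $t$, but it is not additive in $I$. We restore additivity along a binary tree.

Let $r=\lceil\log_2N\rceil$ and fix $u\in\{0,\dots,2^r-1\}$. For $0\le j\le r$ let $\mathcal P_j$ be the partition of $(0,N]$ with cut points in $u+2^j\mathbb Z$, and let $\mathcal P_{r+1}=\{(0,N]\}$. Each $I\in\mathcal P_{j+1}$ is the union of at most two intervals $I',I''$ of $\mathcal P_j$. If there is only one, we take $I''$ to be empty and $h_{I''}=0$. Consider the polygonal path through the points
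$$\big(h_{I'}(t),h_{I''}(t)\big),\qquad t=0,\dots,N.$$
Both coordinates are nondecreasing along this path. So for each $y\in[0,m_I]$ it contains exactly one point $\gamma_I(y)$ whose coordinates sum to $y$. With $|\cdot|_1$ denoting the $\ell^1$-norm of $\mathbb R^2$, we have
$$|\gamma_I(y)-\gamma_I(\bar y)|_1=|y-\bar y|. \tag{2.3}$$
Starting from $\nu_{(0,N]}=h_{(0,N]}$, define recursively
$$\big(\nu_{I'}(t),\nu_{I''}(t)\big)=\gamma_I(\nu_I(t)),$$
and put
$$R_uH(s,t)=\sum_{i=1}^s\nu_{(i-1,i]}(t),\qquad R_*H=2^{-r}\sum_{u=0}^{2^r-1}R_uH.$$
The point of the construction is (2.3): an error in $\nu_I$ is divided between the two parts of $I$ and is not amplified. Computing $R_uH$ takes $O(N^2\log N)$ operations.

Storing a monotone path at each node of a tree is a real-valued version of the wavelet tree, a data structure for range counting (Chazelle, 1988; Grossi, Gupta and Vitter, 2003). The parametrization of a monotone graph by the sum of its coordinates goes back to Minty (1962).

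## 3 Main results and applications

**Theorem 3.1** *Let $d=2$ and $r=\lceil\log_2N\rceil$.*

**(a)** *The maps $R_u$ and $R_*$ are corrections and satisfy* (S) *with $L=8r+9$. If a margin $H(\cdot,N)$ or $H(N,\cdot)$ is a distribution function, they leave it unchanged.*

**(b)** *The correction $R_*$ satisfies* (I$_p$) *with $L=72(r+2)$, simultaneously for all $1\le p\le\infty$.*

A loss of nearly this size cannot be avoided.

**Theorem 3.2** *Let $d=2$, $N\ge16$, and let $R$ be any correction.*

**(a)** *If $R$ satisfies* (I$_p$) *and* (I$_\infty$) *with constant $L$, where $1\le p<\infty$, then $L\ge c_p\log N/\log\log N$ with $c_p>0$ depending only on $p$.*

**(b)** *If $R$ satisfies* (S)*, then $L\ge c\log N/\log\log N$ with an absolute constant $c>0$.*

From dimension three on, no analogue of Theorem 3.1 exists.

**Theorem 3.3** *Let $d\ge3$. There is a constant $c_d>0$ with the following properties.*

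**(a)** *Let $m\ge2$ be even and $N\ge\max\{m,2^{d-2}\}$. There exist $H\in\mathcal H$ and $F^+,F^-\in\mathcal F$ such that, for all $1\le p<\infty$,*
$$\|H-F^-\|_\infty\le2m^{1-d},\qquad\|H-F^+\|_p\le\frac2m\Big(\frac{2^{d-2}}N\Big)^{1/p}, \tag{3.1}$$
*whereas every $G\in\mathcal F$ satisfies*
$$m\|G-F^-\|_\infty+m^{d-1}\|G-F^+\|_p\ge c_d. \tag{3.2}$$
*For every $N\ge2$, a correction satisfying* (I$_p$) *and* (I$_\infty$) *with constant $L$ has $L\ge c_dN^{1/(2p)}$.*

**(b)** *A correction satisfying* (S) *has $L\ge c_dN^{1/80}$.*

Part (a) can also be read as a statement about rates. Fix $p<\infty$, $L$ and $\varepsilon=2m^{1-d}$. On a sufficiently fine grid, every correction satisfying (I$_p$) turns some estimate with uniform error at most $\varepsilon$ into one with uniform error of order at least $\varepsilon^{1/(d-1)}$. For $d=3$ an error of order $n^{-1/2}$ may become $n^{-1/4}$. This applies in particular to the projection onto $\mathcal F$ in $\|\cdot\|_2$.

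Least squares is unstable even in the plane, so it cannot replace $R_*$ in Theorem 3.1.

**Proposition 3.4** *Let $d=2$ and let $RH$ minimize $\sum_x(F(x)-H(x))^2$ over $F\in\mathcal F$. If $R$ satisfies* (S)*, then $L\ge\frac12\lfloor\sqrt{N-1}/6\rfloor$.*

We have not closed the gap of order $\log\log N$ for $d=2$, and we do not claim that the exponents in Theorem 3.3 are optimal. Particular estimators may of course behave better than the worst case.

Theorem 3.1 is deterministic, so it needs no assumptions on the sampling scheme. Let $\hat F_n$ be any estimator of a bivariate distribution function $F$, on a grid whose size is at most polynomial in the sample size $n$. Every rate $\|\hat F_n-F\|_p=O(c_n)$, almost sure or in probability, yields
$$\|R_*\hat F_n-F\|_p=O(c_n\log n)$$
in the same sense. Neither $p$ nor $c_n$ has to be known. If $\hat F_n$ can be coupled with a Gaussian or other approximation to uniform accuracy $o_P(n^{-1/2}/\log n)$, the corrected versions agree to accuracy $o_P(n^{-1/2})$.

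For example, Dabrowska's estimator is uniformly $\sqrt n$-consistent on a rectangle $[0,\tau_1]\times[0,\tau_2]$ on which the probability of being at risk stays positive (Gill, van der Laan and Wellner, 1995). Convert it into an estimator of the distribution function, and use the grid formed by the observed times up to $\tau_j$ and $+\infty$. The correction has no negative mass and retains the Kaplan–Meier margins. Its uniform error on the grid is $O_P(n^{-1/2}\log n)$.

Similarly, let $\hat C$ be any estimator of a bivariate copula $C$. Evaluate it at the points $(i/N,j/N)$, replace its margins by the uniform ones, apply $R_*$ and interpolate bilinearly. The result is a copula with uniform error at most $(8r+9)\|\hat C-C\|_\infty+2/N$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1 (a).

Since $\mathcal F$ is convex, it suffices to treat $R_u$. By induction, every $\nu_I$ is nondecreasing from $\nu_I(0)=0$ to $\nu_I(N)=m_I$, and $\nu_I=\nu_{I'}+\nu_{I''}$. Hence $R_uH\in\mathcal F$, with margins $\Psi_1H(\cdot,N)$ and $\Psi_1H(N,\cdot)$. If $H\in\mathcal F$, then $h_I=H(b,\cdot)-H(a,\cdot)$ is additive in $I$, so $\nu_I=h_I$ and $R_uH=H$.

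For $s\in[N]$ let $I_j(s)=(a_j(s),b_j(s)]$ be the interval of $\mathcal P_j$ containing $s$. Suppose that numbers $\epsilon_I$ satisfy
$$\epsilon_I=\epsilon_{I'}+\epsilon_{I''},\qquad|\epsilon_{I'}|+|\epsilon_{I''}|\le|\epsilon_I|+\beta_I.$$
The interval $(0,s]$ is the disjoint union of $I_0(s)$ and some of the intervals $I_{j+1}(s)\setminus I_j(s)$. Adding the inequalities along the path from the root to $s$ gives
$$\Big|\sum_{i\le s}\epsilon_{(i-1,i]}\Big|\le|\epsilon_{I_0(s)}|+\sum_{j=0}^r|\epsilon_{I_{j+1}(s)\setminus I_j(s)}|\le|\epsilon_{(0,N]}|+\sum_{j=1}^{r+1}\beta_{I_j(s)}. \tag{4.1}$$

Let $\varepsilon=\|H-\bar H\|_\infty$, and mark the objects built from $\bar H$ with a bar. By (2.2), $\|h_I-\bar h_I\|_\infty\le2\varepsilon$ for all $I$, and at the root the bound is $\varepsilon$.

A point $\gamma_I(y)$ is a convex combination of two consecutive vertices of its path. The same combination of the barred vertices is a point $\bar\gamma_I(y^*)$ with $|\gamma_I(y)-\bar\gamma_I(y^*)|_1\le4\varepsilon$. In particular $|y-y^*|\le4\varepsilon$. By (2.3), for every $\bar y\in[0,\bar m_I]$,
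$$|\gamma_I(y)-\bar\gamma_I(\bar y)|_1\le4\varepsilon+|y^*-\bar y|\le|y-\bar y|+8\varepsilon.$$
Apply (4.1) with $\epsilon_I=\nu_I(t)-\bar\nu_I(t)$ and $\beta_I=8\varepsilon$. This gives $\|R_uH-R_u\bar H\|_\infty\le(8r+9)\varepsilon$. □

### 4.2 Proof of Theorem 3.1 (b).

By part (a) we may assume $p<\infty$. Let $F\in\mathcal F$ and $D=H-F$. For $I=(a,b]$ put $f_I=F(b,\cdot)-F(a,\cdot)$ and $e_I=h_I-f_I$. Define
$$w(s)=\|D(s,\cdot)\|_p+|H_1(s)-F(s,N)|,\qquad w(0)=0.$$
From (2.2) and $\pi(\{N\})\ge1/2$ we obtain
$$\|e_I\|_p\le w(a)+w(b),\qquad\|w\|_p\le\|D\|_p+\|D(\cdot,N)\|_p\le3\|D\|_p. \tag{4.2}$$

For each $t$, the point $(h_{I'}(t),h_{I''}(t))$ lies on the path $\gamma_I$. So (2.3) and $f_I=f_{I'}+f_{I''}$ yield, pointwise in $t$,
$$\begin{aligned}|\nu_{I'}-f_{I'}|+|\nu_{I''}-f_{I''}|&\le|\nu_I-h_{I'}-h_{I''}|+|e_{I'}|+|e_{I''}|\\&\le|\nu_I-f_I|+2|e_{I'}|+2|e_{I''}|.\end{aligned}$$
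If $I_{j+1}(s)$ is split, the splitting point is $a_j(s)$ or $b_j(s)$. Hence (4.1) and (4.2) give
$$\|R_uH(s,\cdot)-F(s,\cdot)\|_p\le6\sum_{j=0}^{r+1}\big[w(a_j(s))+w(b_j(s))\big]. \tag{4.3}$$

Let $u$ and $s\in[N]$ be independent and uniform. For $j\le r$,
$$a_j(s)=\max\{0,s-U\},\qquad b_j(s)=\min\{N,s-U+2^j\},$$
where $U$ is uniform on $[2^j]$ and independent of $s$. Each endpoint thus takes any given value in $[N-1]$ with probability at most $1/N$. On $[N]$ its law is therefore bounded by $2\pi$, and this is also true for $j=r+1$.

By Minkowski's inequality, the right-hand side of (4.3) has $L^p$-norm at most $24(r+2)\|w\|_p$ with respect to $(u,s)$. This controls the uniform part of $\pi$ in the first coordinate. At its atom $s=N$, the left-hand side of (4.3) equals $\|e_{(0,N]}\|_p\le w(N)\le2\|w\|_p$. Averaging over $u$ and using (4.2) proves the assertion. □

### 4.3 Proof of Theorem 3.2 (a).

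Let $k\ge2$ and $B=\lceil4k^{2p}\rceil$ satisfy $2B^k<N$. Define
$$C_a=[1,2B^a]\times[N-2B^{k+1-a},N-1],\qquad f=\sum_{a=1}^k1_{C_a}.$$
The measure $\partial f$ has total mass zero and is supported by
$$Z=\bigcup_{a=1}^k\{1,2B^a+1\}\times\{N-2B^{k+1-a},N\}.$$
Let $F^+$ be the distribution function of the uniform law on $Z$. For small $\eta>0$, also $F^-=F^++\eta f$ belongs to $\mathcal F$. Put $H=F^++\eta(f-1)_+$.

Clearly $\|H-F^-\|_\infty\le\eta$. The indices $a$ with $x\in C_a$ form an interval, so $(f-1)_+=\sum_{a<k}1_{C_a\cap C_{a+1}}$. Each intersection has $4B^k$ points of weight $(2N)^{-2}$. By (I$_\infty$) and (I$_p$), the function $D=RH-F^+$ therefore satisfies
$$\|D-\eta f\|_\infty\le L\eta,\qquad\|D\|_p\le L\eta k(B^k/N^2)^{1/p}. \tag{4.4}$$

Choose independent uniform integers $s_a\in(B^a,2B^a]$ and $t_a\in[N-2B^{k+1-a},N-B^{k+1-a})$. The box $(s_a,s_{a+1}]\times(t_a,N-1]$ does not meet $Z$, so it has nonnegative mass under $\partial D$. Summing over $a<k$ gives
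$$D(s_1,N-1)-D(s_k,N-1)\le\sum_{a<k}\big(|D(s_a,t_a)|+|D(s_{a+1},t_a)|\big).$$
Since $f(s_1,N-1)=k$ and $f(s_k,N-1)=1$, the left-hand side is at least $\eta(k-1-2L)$.

Each point on the right is uniform on a set of at least $B^{k+1}$ grid points. So each absolute value has expectation at most $(4N^2/B^{k+1})^{1/p}\|D\|_p$. With (4.4) we conclude that
$$k-1-2L\le2k^2L(4/B)^{1/p}\le2L,$$
that is, $L\ge(k-1)/4$. For large $N$ the largest admissible $k$ is of order $\log N/\log\log N$. Bounded $N$ are covered by $L\ge1$. □

### 4.4 Proof of Theorem 3.2 (b).

We begin with three tools, which are used again in Section 4.6.

First, a correction satisfying (S) on $[N]^d$ yields one with the same constant on $[N']^{d'}$ whenever $N'\le N$ and $d'\le d$. Indeed, extend $H$ to the function $H(x_1\wedge N',\dots,x_{d'}\wedge N')$ and correct it. Then take the margin of the first $d'$ coordinates and merge the grid points $N',\dots,N$. These operations preserve distribution functions and do not increase uniform distances.

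The second tool adapts the averaging argument of Lindenstrauss (1964). For a nonempty $S\subset[N]^d$ let $X_S$ be the span of the functions $Q_z$, $z\in S$.

**Proposition 4.1** *If some correction satisfies* (S)*, there is a map $\Phi:\mathcal H\to\mathcal H$ with $\Phi(0)=0$, which is $3L$-Lipschitz in the supremum norm, such that for all $\xi\in\mathcal H$*
$$\Phi(\xi+g)=\Phi(\xi)+g\quad(g\in X_S),\qquad\partial\Phi(\xi)(z)\ge0\quad(z\notin S).$$

**Proof of Proposition 4.1.** Let $\mathbf N=(N,\dots,N)$ and $X^0=\{g\in X_S:g(\mathbf N)=0\}$. Let $F_0$ be the distribution function of the uniform law on $S$, and let $Z$ be uniform on the ball of radius $T$ in $X^0$. Choose $\eta>0$ so small that $F_0+\eta Z$ always lies in $\mathcal F$, and set
$$\Phi_T(\xi)=E\psi(Z),\qquad\psi(g)=\eta^{-1}\big[R(F_0+\eta g+\eta\xi)-F_0-\eta g\big].$$
The map $\Phi_T$ is $L$-Lipschitz and vanishes at zero, and its values have nonnegative masses outside $S$.

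For $g\in X^0$ we have
$$\Phi_T(\xi+g)-g-\Phi_T(\xi)=E\psi(Z+g)-E\psi(Z).$$
Both $\psi(Z)$ and $\psi(Z+g)$ are bounded by $L\|\xi\|_\infty+(L+1)\|g\|_\infty$. The total variation distance between the laws of $Z$ and $Z+g$ tends to zero as $T\to\infty$, and hence so does the difference above. By the Arzelà–Ascoli theorem, a subsequence of $\Phi_T$ converges to a map $\Phi_\infty$, which commutes with translations from $X^0$. Fix $z_0\in S$ and put
$$\Phi(\xi)=\Phi_\infty\big(\xi-\xi(\mathbf N)Q_{z_0}\big)+\xi(\mathbf N)Q_{z_0}.$$
This map has the required properties, with Lipschitz constant at most $2L+1\le3L$. □

The third tool is Gaussian smoothing. Let $\phi$ be a Lipschitz map on the span $W$ of finitely many vectors $w_\alpha$. Let $\xi=\sum_\alpha\xi_\alpha w_\alpha$ with independent standard normal coefficients. The map $w\mapsto E\phi(\xi+w)$ is smooth on $W$. Its derivative $P$ at zero satisfies
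$$\|P\|\le\operatorname{Lip}(\phi),\qquad Pw_\alpha=E[\xi_\alpha\phi(\xi)]. \tag{4.5}$$
If $\phi$ commutes with translations from a subspace of $W$, then $P$ is the identity on that subspace. Operator norms always refer to the supremum norm.

**Proof of Theorem 3.2 (b).** It suffices to show $L\ge(k-1)/6$ for $N=B^k$, where $B=k^{10}$ and $k$ is large. We may assume $L\le k$.

*Step 1: the set $S$.* For $0\le a\le k$ let $\mathcal I_a$ be the partition of $[N]$ into $B^a$ equal intervals. An $(a,b)$-cell is a box $I\times J$ with $I\in\mathcal I_a$ and $J\in\mathcal I_b$. Let $\lambda(i)$ be the least $a$ such that $i$ is the first point of an interval of $\mathcal I_a$. We apply Proposition 4.1 to the sparse grid
$$S=\{z:\lambda(z_1)+\lambda(z_2)\le k\}.$$
The space $X_S$ is spanned by the indicators of the $(a,b)$-cells with $a+b=k$, and $\dim X_S\le(k+1)B^k$. Logarithmic growth of projections onto such spaces is familiar from hyperbolic cross approximation (see Dũng, Temlyakov and Ullrich, 2018). Here we must also control the mass that $\Phi$ places outside $S$.

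Write $I^\circ$ for $I$ without its first point. The complement of $S$ is the union of the $kB^{k-1}$ boxes $I^\circ\times J^\circ$ with $I\in\mathcal I_a$, $J\in\mathcal I_{k-1-a}$ and $0\le a<k$. By positivity and (2.1),
$$\sum_{z\notin S}|\partial\Phi(\xi)(z)|\le4kB^{k-1}\|\Phi(\xi)\|_\infty. \tag{4.6}$$

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm for the uniform probability on the grid, and let $\Pi$ be the orthogonal projection onto $X_S$. We claim that
$$|Q_z-\Pi Q_z|^2\le kB^{1-k}. \tag{4.7}$$
Write $Q_z=v_1\otimes v_2$, and let $E_a$ denote averaging over the intervals of $\mathcal I_a$, with $E_{-1}=0$. The functions $d_a=(E_a-E_{a-1})v_1$ are orthogonal, and $\sum_{a=0}^kd_a\otimes E_{k-a}v_2\in X_S$. This function differs from $Q_z$ by $\sum_{a=1}^kd_a\otimes(v_2-E_{k-a}v_2)$. Since $v_1$ and $v_2$ are indicators of half-lines, $|d_a|^2\le B^{1-a}$ and $|v_2-E_{k-a}v_2|^2\le B^{a-k}$. This proves (4.7).

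*Step 2: linearization.* Let $\mathcal A=\{(a,b)\in[k]^2:a+b\in\{k+1,k+2\}\}$. For $(a,b)\in\mathcal A$ let $\xi^{a,b}$ be constant on each $(a,b)$-cell, all these values being independent standard normal. Apply (4.5) to $\Phi$ and $\xi=\sum_{\mathcal A}\xi^{a,b}$, the $w_\alpha$ being the indicators of the cells. With $C_{a,b}(x)$ the cell containing $x$, put
$$q(a,b)=N^{-2}\sum_x\big(P1_{C_{a,b}(x)}\big)(x).$$
Then $q(a,k-a)=1$ for $1\le a<k$, and $q(a,b)=E\langle\Phi(\xi),\xi^{a,b}\rangle$ for $(a,b)\in\mathcal A$.

For fixed $x$ and $b=k-a$, the functions
$$1_{C_{a,b}(x)}-1_{C_{a+1,b}(x)}-1_{C_{a,b+1}(x)}+1_{C_{a+1,b+1}(x)},\qquad1\le a<k,$$
are indicators of disjoint sets. Apply $P$ to their sum, evaluate at $x$ and average over $x$. This gives
$$(k-1)\big(1-3\max_{\mathcal A}|q|\big)\le3L. \tag{4.8}$$

*Step 3: $q$ is small on $\mathcal A$.* Let $\zeta=\xi^{a,b}$ with $(a,b)\in\mathcal A$. For every $g$ we have $\operatorname{Var}\langle g,\zeta\rangle\le B^{-k-1}|g|^2$. Hence $E|\Pi\zeta|^2\le(k+1)/B$. By (4.7) and the standard bound for maxima of Gaussian variables,
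$$E\max_z\langle Q_z-\Pi Q_z,\zeta\rangle^2\le CkB^{-2k}\log N,\qquad E\|\xi\|_\infty^2\le Ck\log N,$$
where $C$ denotes absolute constants. Now decompose
$$\langle\Phi(\xi),\zeta\rangle=\langle\Phi(\xi),\Pi\zeta\rangle+\sum_{z\notin S}\partial\Phi(\xi)(z)\,\langle Q_z-\Pi Q_z,\zeta\rangle.$$
From (4.6), the bound $\|\Phi(\xi)\|_\infty\le3L\|\xi\|_\infty$ and the Cauchy–Schwarz inequality we obtain
$$|q(a,b)|\le CL\sqrt{k\log N}\,\Big(\sqrt{\frac kB}+\frac{k^{3/2}\sqrt{\log N}}B\Big).$$
This tends to zero as $k\to\infty$, because $L\le k$, $B=k^{10}$ and $\log N=10k\log k$. The assertion follows from (4.8). □

### 4.5 Proof of Theorem 3.3 (a).

We use incompatible parity constraints, as in the classical marginal problem (Vorob'ev, 1962). The last coordinate will record parities of the others.

Number the elements of $\{0,1\}^{d-2}$ from $1$ to $2^{d-2}$. For $i\in[m]^{d-1}$ let $\kappa(i)$ be the number of the parity vector of $(i_1,\dots,i_{d-2})$. With $b=\lfloor N/m\rfloor$, let $F^\pm$ have mass
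$$m^{1-d}\big(1\pm(-1)^{i_1+\dots+i_{d-1}}\big)\quad\text{at}\quad\big((i_1-1)b+1,\dots,(i_{d-1}-1)b+1,\kappa(i)\big).$$
If $x_d\ge2^{d-2}$, then $F^+(x)-F^-(x)$ is $2m^{1-d}$ times a product of alternating sums, so its modulus is at most $2m^{1-d}$. For arbitrary $x$, summing first over $i_{d-1}$ gives the bound $2/m$. Let $H=F^-$ on $\{x_d<2^{d-2}\}$ and $H=F^+$ elsewhere. Then (3.1) holds.

Let $U_1,\dots,U_{d-1}$ be independent and uniform on $[b]$. Define cut points $c_{j,0}=0$, $c_{j,m}=N$ and $c_{j,l}=(l-1)b+U_j$ for $0<l<m$. For $x\in[N]^d$ let $l_j(x)$ be the index $l$ with $c_{j,l-1}<x_j\le c_{j,l}$. Let $\theta(x)$ be the parity vector with number $\min\{x_d,2^{d-2}\}$. At the atom with index $i$ we have $l_j=i_j$.

The set $\mathcal E=\{l_1+\dots+l_{d-1}\text{ even}\}$ has probability one under $F^+$. It is contained in the union of the sets
$$\{l_j+\theta_j\text{ odd}\}\quad(j\le d-2),\qquad\{\theta_1+\dots+\theta_{d-2}+l_{d-1}\text{ even}\}.$$
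Each of these is null under $F^-$ and is a union of at most $m2^{d-2}$ boxes. By (2.1), every $G\in\mathcal F$ satisfies
$$\partial G(\mathcal E)\le d\,4^d\,m\|G-F^-\|_\infty.$$
On the other hand, inclusion and exclusion on the cells that make up $\mathcal E$ gives
$$1-\partial G(\mathcal E)\le2^{d-1}\sum_{l\in[m]^{d-1}}|G-F^+|(c_{1,l_1},\dots,c_{d-1,l_{d-1}},N).$$
Since $1/b\le2m/N$, the laws of $c_{j,1},\dots,c_{j,m}$ sum to at most $6m\pi$. So the right-hand side has expectation at most $2^d(6m)^{d-1}\|G-F^+\|_1$. Adding the two bounds proves (3.2).

Finally, take $G=RH$. Then (3.1), (3.2), (I$_p$) and (I$_\infty$) show that $L(m^{2-d}+m^{d-2}N^{-1/p})$ is bounded below by a positive constant depending only on $d$. Choose an even $m$ between $N^\alpha$ and $3N^\alpha$, where $\alpha=1/(2p(d-2))$. This choice is admissible for $N\ge\max\{9,2^{d-2}\}$ and gives the last assertion after decreasing $c_d$. Smaller $N$ are covered by $L\ge1$. □

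### 4.6 Proof of Theorem 3.3 (b).

By the first remark in Section 4.4 we may take $d=3$. We construct a space of bivariate functions, defined by a support condition and vanishing margins, onto which every linear projection has large norm. Then we show that a stable trivariate correction would produce a projection of small norm. That three-way tables can encode arbitrary linear constraints is known from De Loera and Onn (2006). The trace argument below is a standard way to bound projection constants, cf. Garling and Gordon (1971).

**Proposition 4.2** *Let $m\ge4$ be a power of two and $K=3m^5$. Let $W$ be the space of functions in $\mathcal H_K^2$ that vanish when a coordinate equals $K$. There are a set $S_0\subset[K]^2$, a subspace $Y\subset W\cap X_{S_0}$ and a linear projection $A$ of $\mathcal H^2_K$ onto $Y$ with the following properties.*

*(i) If all row sums and column sums of $\partial g$, and all its masses outside $S_0$, have modulus at most $\delta$, then $\|g-Ag\|_\infty\le2K^3\delta$.*

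*(ii) Every linear projection of $W$ onto $Y$ has norm at least $\sqrt m/7$.*

**Proof of Proposition 4.2.** Identify $[m]$ with the field of $m$ elements, and enumerate its $M=m^4$ polynomials of degree at most three. Let $J_l\subset[m]$ be the set on which the $l$-th polynomial takes values in a fixed half of the field. For uniform $l\in[M]$, the signs $\sigma_i=2\cdot1\{i\in J_l\}-1$ are symmetric and four-wise independent.

Let $y\in\mathbb R^m$ have Euclidean norm $|y|_2$, and put $V=\sum_i\sigma_iy_i$. Then $EV^2=|y|_2^2$ and $EV^4\le3|y|_2^4$, so $E|V|\ge|y|_2/\sqrt3$ by Hölder's inequality. Since $EV=0$, we have $E|V+c|\ge E|V|/2$ for every constant $c$. Therefore
$$\frac1M\sum_{l=1}^M\Big|\sum_{i\in J_l}y_i\Big|\ge\frac{|y|_2}{4\sqrt3}\ge\frac{|y|_2}7. \tag{4.9}$$

Put $J_0=\emptyset$. For $i\in[m]$ and $0\le l\le M$ define
$$s_{i,l}=(m+1)l+i,\qquad t_{i,l}=ml+i+mM\,1\{i\in J_l\}.$$
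The $s_{i,l}$ are distinct, as are the $t_{i,l}$, and all are smaller than $K$. Let $u_i\in W$ be the indicator of
$$\bigcup_{l=1}^M[s_{i,l-1},s_{i,l})\times[t_{i,0},t_{i,l}).$$
The measure $\partial u_i$ has mass $1$ at the points $(s_{i,l},t_{i,l})$ and mass $-1$ at the points $(s_{i,l},t_{i,l+1})$, with $l$ taken modulo $M+1$. For each $i$ these points form a cycle of alternating vertical and horizontal steps.

Let $S_0$ be the union of the cycles. It has $m(2M+2)\le K$ points, and every row or column that meets it contains exactly two of them. Let $Y$ be the $m$-dimensional span of the $u_i$, and set
$$Ag=\sum_i\partial g(s_{i,0},t_{i,0})\,u_i.$$

To prove (i), note that $g-Ag$ satisfies the same hypotheses as $g$ and has zero mass at one point of each cycle. The masses at two consecutive points of a cycle have a sum of modulus at most $K\delta$. Going round the cycles shows that every mass on $S_0$ has modulus at most $K^2\delta$. So the total variation of $\partial(g-Ag)$ is at most $K^3\delta+K^2\delta$.

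To prove (ii), let $x_l=((m+1)l,m(M+1))$ for $l\in[M]$. Then $u_i(x_l)=1\{i\in J_l\}$. By (4.9), every $g=\sum_iy_iu_i\in Y$ satisfies
$$\|g\|_\infty\le\sqrt m\,|y|_2\le\frac{7\sqrt m}M\sum_l|g(x_l)|.$$
For a projection $T$ of $W$ onto $Y$ it follows, with $x$ ranging over $[K-1]^2$, that
$$m=\operatorname{tr}T\le\sum_x\|T1_{\{x\}}\|_\infty\le\frac{7\sqrt m}M\sum_l\sum_x|(T1_{\{x\}})(x_l)|\le7\sqrt m\,\|T\|.\qquad\square$$

**Proof of Theorem 3.3 (b).** Let $k=48K^7$ and $N=kK$. For $x\in[N]^3$ let $\bar x\in[K]^2$ be the residue of $(x_1,x_2)$ modulo $K$. Take $\Phi$ from Proposition 4.1 for $S=\{z:\bar z\in S_0\}$.

For $\xi\in W$ define the periodic extension
$$\xi^\sharp(x)=\xi(\bar x)\,1\{x_3\text{ odd}\}.$$
Then $\|\xi^\sharp\|_\infty=\|\xi\|_\infty$ and $\partial\xi^\sharp(z)=(-1)^{z_3+1}\partial\xi(\bar z)$. In particular $\xi^\sharp\in X_S$ for $\xi\in Y$.

Conversely, for $G\in\mathcal H_N^3$ define $G^\flat\in\mathcal H_K^2$ by letting $\partial G^\flat(w)$ be the average of $\partial G(z)$ over all $z$ with $\bar z=w$ and $z_3$ odd. Then $(\xi^\sharp)^\flat=\xi$. Each value of $G^\flat$ is an average of masses of boxes, so $\|G^\flat\|_\infty\le8\|G\|_\infty$.

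This averaging makes the margins small. A row or column sum of $\partial G^\flat$ is $1/k$ times an average of masses of complete lines in $[N]^3$. By (2.1) its modulus is at most $8\|G\|_\infty/k$.

The third coordinate makes the masses outside $S_0$ small. Suppose $\partial G\ge0$ outside $S$, and let $w\notin S_0$. Every line $\{z_1\}\times\{z_2\}\times[N]$ with residue $w$ carries nonnegative masses with total at most $8\|G\|_\infty$. Hence
$$0\le\partial G^\flat(w)\le16\|G\|_\infty/N\le8\|G\|_\infty/k.$$

Now put $\phi(\xi)=\Phi(\xi^\sharp)^\flat$ for $\xi\in W$. This map is $24L$-Lipschitz and commutes with translations from $Y$. Proposition 4.2 (i) gives
$$\|\phi(\xi)-A\phi(\xi)\|_\infty\le48K^3L\|\xi\|_\infty/k=LK^{-4}\|\xi\|_\infty.$$
Let $\xi$ have independent standard normal values on $[K-1]^2$, and let $P$ be as in (4.5). Then $\|P\|\le24L$, $P$ is the identity on $Y$, and
$$\|P-AP\|\le LK^{-4}\,E\Big[\|\xi\|_\infty\sum_x|\xi(x)|\Big]\le L.$$
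Thus $AP$ is a projection of $W$ onto $Y$ with norm at most $25L$. By Proposition 4.2 (ii), $L\ge\sqrt m/175$. Since $N=48\cdot3^8m^{40}$, this is the assertion for these values of $N$. For general $N$, choose the largest admissible power of two $m$ and pass to the smaller grid. □

### 4.7 Proof of Proposition 3.4.

Let $m=\lfloor\sqrt{N-1}/6\rfloor$, which we may assume positive. Let $S$ consist of the points $(i,1)$ with $i$ odd and $(i,2)$ with $i$ even, where $i\le4m$. The distributions on $S$ form a face of the polytope $\mathcal F$, parallel to $X^0=\{g\in X_S:g(N,N)=0\}$. The sum of the relative interiors of this face and of its normal cone is open. On that set $R$ is affine, and its linear part is the orthogonal projection $\Pi$ onto $X^0$. So $L\ge\|\Pi\|$.

Let $|\cdot|_2$ be the Euclidean norm. For $g\in X^0$ we have $g(i,t)=g(i,2)$ for all $t\ge2$, and $g(2m,1)=\sum_{i<2m}(-1)^{i+1}g(i,2)$. Hence
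$$|g(2m,1)|\le\sqrt{2m/(N-1)}\;|g|_2. \tag{4.10}$$

Let $v\in X^0$ have mass $(-1)^{i+1}$ at the $i$-th point of $S$ for $i\le2m$, and mass $(-1)^i$ for $2m<i\le4m$. Put $w(s,t)=v(s,t)1\{t=1\}$. Then $\|v-w\|_\infty\le1$, $v(2m,1)=m$ and $|\Pi w|_2\le|w|_2\le2m^{3/2}$. By (4.10), $|\Pi w(2m,1)|\le m/2$. Thus $\Pi(v-w)=v-\Pi w$ is at least $m/2$ at the point $(2m,1)$, and $L\ge m/2$. □

## 5 References

D. Anevski and A.-L. Fougères (2019). *Limit properties of the monotone rearrangement for density and regression function estimation.* Bernoulli 25, 549–583.

B. Chazelle (1988). *A functional approach to data structures and its use in multidimensional searching.* SIAM J. Comput. 17, 427–462.

X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak and Y. Luo (2021). *Shape-enforcing operators for generic point and interval estimators of functions.* J. Mach. Learn. Res. 22, paper 220.

V. Chernozhukov, I. Fernández-Val and A. Galichon (2009). *Improving point and interval estimators of monotone functions by rearrangement.* Biometrika 96, 559–575.

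D. M. Dabrowska (1988). *Kaplan–Meier estimate on the plane.* Ann. Statist. 16, 1475–1489.

J. A. De Loera and S. Onn (2006). *All linear and integer programs are slim 3-way transportation programs.* SIAM J. Optim. 17, 806–821.

H. Dette, M. Kroll and S. Volgushev (2026). *Limiting properties of monotone rearrangements of estimators when the truth is flat.* arXiv:2608.25811.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

H. Dette and R. Scheder (2006). *Strictly monotone and smooth nonparametric regression for two or more variables.* Canad. J. Statist. 34, 535–561.

D. Dũng, V. Temlyakov and T. Ullrich (2018). *Hyperbolic Cross Approximation.* Birkhäuser, Cham.

B. Fang, A. Guntuboyina and B. Sen (2021). *Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation.* Ann. Statist. 49, 769–792.

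D. J. H. Garling and Y. Gordon (1971). *Relations between some constants associated with finite dimensional Banach spaces.* Israel J. Math. 9, 346–361.

R. D. Gill, M. J. van der Laan and J. A. Wellner (1995). *Inefficient estimators of the bivariate survival function for three models.* Ann. Inst. H. Poincaré Probab. Statist. 31, 545–597.

R. Grossi, A. Gupta and J. S. Vitter (2003). *High-order entropy-compressed text indexes.* Proc. 14th ACM-SIAM Symposium on Discrete Algorithms, 841–850.

F. J. Hickernell (1998). *A generalized discrepancy and quadrature error bound.* Math. Comp. 67, 299–322.

J.-C. Hütter, C. Mao, P. Rigollet and E. Robeva (2020). *Estimation of Monge matrices.* Bernoulli 26, 3051–3080.

J. Lindenstrauss (1964). *On nonlinear projections in Banach spaces.* Michigan Math. J. 11, 263–287.

G. G. Lorentz (1953). *An inequality for rearrangements.* Amer. Math. Monthly 60, 176–179.

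G. J. Minty (1962). *Monotone (nonlinear) operators in Hilbert space.* Duke Math. J. 29, 341–346.

N. Neumeyer (2007). *A note on uniform consistency of monotone function estimators.* Statist. Probab. Lett. 77, 693–703.

R. C. Pruitt (1991). *On negative mass assigned by the bivariate Kaplan–Meier estimator.* Ann. Statist. 19, 443–453.

N. N. Vorob'ev (1962). *Consistent families of measures and their extensions.* Theory Probab. Appl. 7, 147–163.

T. Westling, M. J. van der Laan and M. Carone (2020). *Correcting an estimator of a multivariate monotone function with isotonic regression.* Electron. J. Stat. 14, 3032–3069.

F. Yang and R. F. Barber (2019). *Contraction and uniform convergence of isotonic regression.* Electron. J. Stat. 13, 646–677.
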